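# Deterministic Policy Gradients for Arbitrary Physics: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods for continuous control follow the gradient of a deterministic policy's return, often in systems with contacts or chaos. Existing theorems provide this gradient only under regularity assumptions on the dynamics, and in chaotic systems the return can be fractal. We show that no regularity of the dynamics or reward is needed if observations spread over $d$ dimensions and the policy is initialized at a Gaussian random function with $\nu$ derivatives. For arbitrary measurable physics and every discount factor, the return then almost surely has any number of derivatives below $d/(2\nu)$, at every point of a smooth parametric family. We also find the loss incurred in infinite-dimensional parameter spaces, and prove that both exponents are optimal. For an infinitely wide two-layer ReLU policy with full-dimensional observations, the return is continuously differentiable in all output weights in dimension five or more, and need not be in dimension four.

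## 1 Introduction

Feinberg et al. (2018) designed model-based value expansion (MVE) to work with forward predictions alone, so that it would apply to contacts and discrete events. The model improves the critic's values, and the actor follows the critic's action gradient. This design rests on two premises: the return has a gradient when the physics does not, and an accurate critic reveals it.

Neither premise is automatic. The policy improvement theorem offered in their support is false as stated (Sec. 2.1). Even with smooth dynamics, chaos can make the return non-differentiable (Wang et al., 2023). The usual remedy is to inject fresh noise and optimize a different objective.

We show that a deterministic policy can regularize its own objective. A randomly initialized ReLU network fluctuates slightly at every length scale. These fluctuations are drawn once and then frozen, but different episodes encounter different parts of them. When episodes spread over enough dimensions, averaging over the initial state makes the return differentiable, however discontinuous or chaotic the physics is.

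Our contributions are:

- A smoothness theorem for the return under arbitrary measurable dynamics, with bounds polynomial in the horizon (Sec. 3.1).
- A deterministic policy gradient formula under which value error controls gradient error (Sec. 3.2).
- Matching counterexamples, the exact dimension threshold for ReLU policies, and a finite-width estimate (Sec. 4).

## 2 Background

We consider a deterministic Markov decision process (MDP) with a Polish state space $\mathcal S$, dynamics $f:\mathcal S\times\mathbb R\to\mathcal S$, and reward $r:\mathcal S\times\mathbb R\to[0,1]$. The agent sees $x(s)\in\mathcal X$, where $\mathcal X$ is the closed unit ball of $\mathbb R^D$. The observation may be the whole state. **The maps $f,r,x$ are only assumed to be Borel.**

A policy is a continuous map $\pi:\mathcal X\to\mathbb R$, and we abbreviate $\pi(x(s))$ to $\pi(s)$. A rollout has $s_0\sim\beta$, $x_t=x(s_t)$, $a_t=\pi(x_t)$ and $s_{t+1}=f(s_t,a_t)$. For $\gamma\in(0,1)$, set
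$$J(\pi)=\mathbb E_{s_0}\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad T=\frac1{1-\gamma}.$$
We write $Q^\pi$ for the action-value function and $\rho^\pi=T^{-1}\sum_t\gamma^t\,\mathrm{Law}(s_t)$ for the occupancy measure. Actions are scalar to simplify notation. For vector actions, use an independent copy of the random function below in each coordinate.

Let $W^\kappa$ be the $L^2$-Sobolev space of order $\kappa$ on $\mathcal X$. A function on a ball of $W^\kappa$ is $C^\alpha$ if its Fréchet derivatives up to order $\lfloor\alpha\rfloor$ are bounded and continuous, and the last is $(\alpha-\lfloor\alpha\rfloor)$-Hölder.

### 2.1 Deterministic Policy Gradients

Silver et al. (2014) express the policy gradient as an expectation of $\nabla_\theta\pi_\theta\,\partial_aQ^\pi$, assuming differentiable rewards and transition densities. Theorem 2.1 of Feinberg et al. (2018) asserts that this expectation, taken under $\beta$, is an ascent direction whenever the integrand exists and is nonzero almost surely.

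Consider a one-step task with $s\sim\mathrm{Uniform}[0,1]$ and $\pi_\theta(s)=s+\theta$. Up to affine rescaling, let the reward on $[-1,2]$ be $a-2\cdot\mathbf 1\{a\ge\frac12\}$. The integrand equals $1$ almost surely, yet $J=-\frac12-\theta$ near $\theta=0$. The pointwise derivative misses the jump, an effect studied by Suh et al. (2022).

### 2.2 The Dimension of an MDP

With a single initial state, $\theta\mapsto J(\pi+\theta)$ can be any Borel function with values in $[0,1]$. Some diversity among episodes is therefore necessary.

**Definition 2.1 (Dimension).** The MDP has dimension $d$, with constant $C\ge1$, if two independent rollouts of any policy, possibly time-varying, satisfy
$$\gamma^t\Pr\big(|x_t-x_t'|\le h\big)\le Ch^d\qquad\text{for all }t\ge0,\ h>0.\tag{1}$$

Each of the following conditions implies (1).

- *Random goals.* The observation includes $d$ coordinates that have a bounded joint density and stay fixed during the episode, such as a goal or task parameters. The physics is unrestricted.
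- *Conservative mechanics.* The agent observes positions in $\mathbb R^d$ and applies bounded impulses. Between impulses the system moves freely with elastic collisions, and $\beta$ has bounded density and support. The closed loop preserves phase-space volume, so $x_t$ has density $O((1+t)^d)$.
- *Concentrability.* The discounted observation distribution of every policy is at most a constant times a fixed measure that gives mass $O(h^d)$ to balls of radius $h$.

## 3 Rough Policies

For a finitely supported signed measure $\mu$ on $\mathcal X$, let
$$\|\mu\|_{-\kappa}^2=\int|\hat\mu(\omega)|^2(1+|\omega|)^{-2\kappa}\,d\omega .$$

**Definition 3.1 (Rough Initialization).** Let $\nu>0$ and $\sigma\in(0,1]$. A Gaussian random function $\xi$ on $\mathcal X$, with continuous mean and Hölder continuous covariance, is $(\nu,\sigma)$-rough if, for all such $\mu$,
$$\mathrm{Var}\int\xi\,d\mu\ \ge\ \sigma^2\|\mu\|^2_{-\nu-D/2}.$$

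Any policy plus an arbitrarily small Matérn field of index $\nu$ is rough in this sense. So is an infinitely wide ReLU network at initialization, with $\nu=3/2$ (Sec. 4.1). In particular, a rough policy may be continuously differentiable.

The MDP is fixed first, and $\xi$ is drawn once. Training moves among the deterministic policies $\xi+v$. The return $J(\xi+v)$ averages over $s_0$ only, and never over $\xi$.

### 3.1 Smoothness of the Return

We begin informally. The part of $\xi$ below length scale $h$ has amplitude $h^\nu$ and is nearly independent across cells of side $h$. Rollouts are spread over $h^{-d}$ cells, so $J$ lies within $h^{d/2}$ of its average over this fine part. A single rollout visits few cells and experiences the fine part as noise of size $\delta=h^\nu$. The averaged return therefore varies only on the scale $\delta$.

Approximation to accuracy $\delta^{d/(2\nu)}$ at every scale $\delta$ gives $d/(2\nu)$ derivatives. Making the approximation uniform over a ball of $W^\kappa$ costs the square root of its metric entropy, a factor $\delta^{-D/(2\kappa)}$.

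**Theorem 3.1 (Return Smoothness).** *Let the MDP have dimension $d$, let $\xi$ be $(\nu,\sigma)$-rough, and let $\kappa\ge\nu+D/2$. Suppose*
$$0<\alpha<\alpha^\star:=\frac{d}{2\nu}-\frac{D}{2\kappa}.$$
*Then, almost surely, $v\mapsto J(\xi+v)$ is $C^\alpha$ on every ball of $W^\kappa$. Its $C^\alpha$ norm $K$ on the ball of radius $\varrho$ about $0$ satisfies*
$$(\mathbb EK^2)^{1/2}\le c\,\sqrt C\,\sigma^{-1-\alpha}\,T^{3+\alpha/2},$$
*where $c$ depends only on $d,D,\nu,\kappa,\alpha,\varrho$.*

*Proof.* Appendix A.

There are no exceptional values of $v$, so the conclusion covers iterates chosen after seeing $\xi$. If $v_\theta(x)$ is jointly smooth in $x$ and a finite-dimensional $\theta$, we may take $\kappa$ arbitrarily large. Then $\theta\mapsto J(\xi+v_\theta)$ is locally $C^\alpha$ for all $\alpha<d/(2\nu)$, and **the policy gradient exists everywhere as soon as $d>2\nu$.**

### 3.2 The Actor-Critic Gradient

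To recover this gradient from $Q^\pi$, we need rollouts to rarely revisit an observation. We assume that every time-varying policy satisfies
$$\gamma^t\,\Pr\Big(\min_{i<i'\le t}|x_i-x_{i'}|\le h\Big)^2\le Ch^d\qquad\text{for all }t,h.\tag{2}$$
This holds, for a suitable $C$, whenever one observed coordinate is a clock such as $1/(2t+2)$. Some such condition is needed. If the observation is constant within an episode and the agent is paid for repeating its last action exactly, then $J$ is constant while the average of $Q^\pi(s,\pi(s)+z)$ jumps at $z=0$.

Fix a smooth probability density $\varphi$ supported in $[-1,1]$. For a bounded Borel critic $\hat Q$, define its smoothed version
$$\hat Q_\tau(s,a)=\int\hat Q(s,a+\tau u)\varphi(u)\,du.$$

**Theorem 3.2 (Policy Gradient).** *Assume (1) and (2), and let $\xi$ be $(\nu,\sigma)$-rough. Then Theorem 3.1 holds for every $\kappa>D/2$. If also $1<\alpha<\min(2,\alpha^\star)$, the following statements hold almost surely, simultaneously for all $\pi=\xi+v$ with $\|v\|\le\varrho$ and all $w\in W^\kappa$.*

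*(a) The gradient is*
$$DJ(\pi)[w]=T\,\frac{d}{dz}\Big|_{z=0}\mathbb E_{s\sim\rho^\pi}\,Q^\pi\big(s,\pi(s)+zw(s)\big).$$

*(b) Let $\tau\in(0,1]$. Suppose $\hat Q$ estimates $Q^\pi$ with mean-squared error $\epsilon^2$ at $(s,\pi(s)+\tau u)$, where $s\sim\rho^\pi$ and $u\sim\mathrm{Uniform}[-1,1]$. Then*
$$\Big|T\,\mathbb E_{\rho^\pi}\big[\partial_a\hat Q_\tau(s,\pi(s))\,w(s)\big]-DJ(\pi)[w]\Big|\le\Big(K'\tau^{\alpha-1}+\frac{cT\epsilon}{\tau}\Big)\|w\|,$$
*where $(\mathbb EK'^2)^{1/2}\le c\sqrt C\,\sigma^{-1-\alpha}T^{4+\alpha/2}$.*

*Proof.* Appendix B.

The derivative in (a) stands outside the expectation, so it accounts for jumps. By (b), the actor's update is an ascent direction whenever the factor in parentheses is below $\|DJ(\pi)\|$. Reducing value error, which is the purpose of MVE, thus tightens the guarantee on the gradient even when $Q^\pi$ is discontinuous. The states must come from $\rho^\pi$, which an exact forward model supplies by imagination from $\beta$.

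## 4 Results

This section answers three questions:

- Is an ordinary network rough enough, without any added perturbation?
- Can the exponent $\alpha^\star$ be improved?
- What remains true at finite width?

### 4.1 ReLU Policies

Let $(\mathbf w,b)\sim\mathcal N(0,I_{D+1})$. At initialization, an infinitely wide two-layer ReLU network is the centered Gaussian function $\xi$ with covariance $\mathbb E[(\mathbf w\cdot x+b)_+(\mathbf w\cdot y+b)_+]$ (Neal, 1996; Cho & Saul, 2009). Changing its output weights by $\theta\in L^2(\mathcal N(0,I_{D+1}))$ adds
$$v_\theta(x)=\mathbb E\big[\theta(\mathbf w,b)(\mathbf w\cdot x+b)_+\big].$$

**Corollary 4.1 (ReLU Threshold).** *In any MDP of dimension $d$, the map $\theta\mapsto J(\xi+v_\theta)$ is almost surely $C^\alpha$ on every ball of $L^2$, for all*
$$0<\alpha<\frac d3-\frac D{D+3}.$$
*It is therefore continuously differentiable if $d=D\ge5$ or if $d\ge6$. Its gradient is Lipschitz on balls if $d\ge9$. For $d=D=4$, there is an MDP in which it is almost surely not Lipschitz in any neighborhood of $\theta=0$.*

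*Proof.* Appendix D.

### 4.2 Optimality of the Exponent

**Theorem 4.2 (Sharpness).** *Let $d=D$, $\nu>0$ and $\kappa>\max(\nu,D/2)$. Let $\xi$ be any random policy with $C^\nu$ sample paths, Gaussian or not. There is an MDP of dimension $d$ in which, almost surely:*

*(a) The function $\theta\mapsto J(\xi+\theta)$ of a scalar offset is not $C^\alpha$ on any interval for $\alpha>d/(2\nu)$. If $d<2\nu$, it is nowhere differentiable.*

*(b) The function $v\mapsto J(\xi+v)$ is not $C^\alpha$ on any neighborhood of $0$ in $W^\kappa$ for $\alpha>\alpha^\star$.*

*Proof.* Appendix C.

A Matérn field of index $\nu$ has $C^{\nu'}$ paths for all $\nu'<\nu$, so both terms of $\alpha^\star$ are optimal when $d=D$. Roughness is also necessary. For any distribution over smooth policies, such as tanh networks, and any $d$, some MDP of dimension $d$ has a nowhere differentiable return. These examples use unobserved state variables.

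### 4.3 Finite Width

Let $\xi^{(m)}(x)=m^{-1/2}\sum_{i\le m}\theta_i(\mathbf w_i\cdot x+b_i)_+$, with all weights independent and standard Gaussian.

**Theorem 4.3 (Finite Width).** *Assume (1) and (2). Fix smooth $v,w$ and $0<\alpha<\min(2,d/3)$, and put $J_m(z)=J(\xi^{(m)}+v+zw)$. For $0<z\le1$,*
$$\mathbb E\big(J_m(z)-2J_m(0)+J_m(-z)\big)^2\le c\big(z^{2\alpha}+m^{-d/(2d+12)}\big),$$
*with $c$ independent of $m$ and $z$.*

*Proof.* Appendix E.

In mean square, the finite-width landscape is thus smooth down to a scale that shrinks polynomially with the width.

## 5 Related Work

Earlier work falls into three groups: (1) regularity of policy objectives, (2) linear response in dynamical systems, and (3) regularization by irregular paths.

(1) Cai et al. (2018) extend the theorem of Silver et al. (2014) to differentiable deterministic dynamics. They need a small discount factor or control on products of Jacobians. Wang et al. (2023) obtain the Hölder exponent $\log(1/\gamma)/\lambda$ for a fixed initial state, where $\lambda$ is the top Lyapunov exponent. That exponent vanishes as $\gamma\to1$, whereas ours involves neither $\gamma$ nor $\lambda$. Parmas et al. (2018) and Metz et al. (2021) study empirically whether averaging over rollouts smooths chaotic objectives. Suh et al. (2022) and Wang et al. (2024) analyze objectives averaged over injected noise, while ours is the return of one deterministic policy.

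(2) Long-run averages depend differentiably on parameters in uniformly hyperbolic systems (Ruelle, 1997), but this can fail for piecewise expanding maps (Baladi & Smania, 2008). Wormell & Gottwald (2019) show how heterogeneity among many subsystems can restore linear response. Our results concern discounted averages and need no hyperbolicity, mixing or continuity.

(3) The closest mathematical precedent is the smoothing effect of a rough path $W$ on integrals $\int g(t,W_t+\theta)\,dt$. It goes back to the theory of occupation densities (Geman & Horowitz, 1980), and was developed for differential equations by Davie (2007), Catellier & Gubinelli (2016), and Galeati & Gubinelli (2022). The principle that rougher paths smooth more, and the one-step scaling, come from that literature. Our removal of exceptional parameters adapts Davie's approximation by open sets. The new difficulty is feedback: an arbitrary measurable environment chooses where the same frozen function is evaluated next, and may revisit points or extrapolate from them.

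Finally, finite-range decompositions of Gaussian fields are a standard tool (Brydges et al., 2004), and the Sobolev order of ReLU kernels is known (Bach, 2017). We derive the versions we need.

## 6 Conclusion

Over arbitrary physics, the guaranteed smoothness of a deterministic policy's return is set by the dimension of its observations, the roughness of its initialization, and the size of its parameter space. When close returns are rare, accurate values also give accurate gradients. This supplies a justification for pairing non-differentiable forward models with gradient-based actors.

The results have limits. Condition (1) excludes tasks in which a policy can collapse all observations to a point. Exact differentiability is proved only at infinite width, and our constants are not optimized in $D$. We make no claim about global optimality of gradient ascent.

## Appendix A. Return Smoothness Theorem

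We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|_\infty$ for the supremum norm. Constants $c$ may change from line to line, but do not depend on $j,n,\sigma,\gamma,C$, the MDP or the payoff. Besides standard Gaussian and measure theory, we use three facts.

**(T1)** (Boucheron et al., 2005, Theorem 2.) Let $F$ be a function of finitely many independent variables, and let $F^{(z)}$ be its value after resampling the $z$-th. If $\sum_z(F-F^{(z)})^2\le b^2$ almost surely, then $\|F-\mathbb EF\|_q\le cb\sqrt q$ for $q\ge2$.

**(T2)** (Birman & Solomyak, 1967.) For $\kappa>D/2$, the unit ball of the order-$\kappa$ Sobolev space on a cube in $\mathbb R^D$ has a $\delta$-net in the supremum norm of log-cardinality at most $c\delta^{-D/\kappa}$, for $\delta\le1$.

**(T3)** (Landau–Kolmogorov.) On an interval of length $L$, for $0\le i\le k$,
$$|\phi^{(i)}|_\infty\le c_k\big(L^{-i}|\phi|_\infty+L^{k-i}|\phi^{(k)}|_\infty\big).$$

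### A.1 Reduction to a Finite Horizon

Fix $t$ and put $n=t+1$. A *transcript* is $y=(s_0,a_0,\dots,a_t)\in\mathcal S\times\mathbb R^n$. Each observation $x_i=X_i(y)$ is a Borel function of $s_0,a_0,\dots,a_{i-1}$. For a Borel payoff $g$ with values in $[0,1]$, let
$$F(v)=\mathbb E_{s_0}\,g(y),\qquad\text{where }a_i=(\xi+v_i)(x_i).$$
Put $\kappa_0=\nu+D/2$. We treat two cases.

- **Stationary case.** All $v_i$ equal one function $v$, and $\kappa\ge\kappa_0$. The space $E$ consists of the functions in $W^\kappa(\mathbb R^D)$ supported in the ball of radius $2$.
- **Time-varying case.** Condition (2) holds and $\kappa>D/2$. The space $E$ consists of $n$-tuples of such functions, normed by the largest component.

A bounded linear extension operator transfers conclusions from $E$ to Sobolev functions on $\mathcal X$. Let $B_\varrho$ be the ball of radius $\varrho$ in $E$, and set
$$A=\sqrt C\,\gamma^{-t/2}n,\qquad \epsilon_j=A2^{-jd/2},\qquad R_j=\sqrt n\,2^{j\nu}/\sigma .$$

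**Proposition A.** *In both cases, for $0<\alpha<\alpha^\star$, the function $F$ is almost surely $C^\alpha$ on $B_\varrho$, and*
$$\big\|\,\|F\|_{C^\alpha(B_\varrho)}\big\|_2\le cA\sqrt n\,R_0^{1+\alpha}.$$

To deduce Theorem 3.1, take $g=r(s_t,a_t)$, multiply by $\gamma^t$, and sum using
$$\sum_t\gamma^{t/2}(t+1)^{2+\alpha/2}\le cT^{3+\alpha/2}.$$
The rest of this appendix proves the proposition.

### A.2 Splitting the Policy into Scales

Fix an integer $N>\kappa_0$. There is a function $\psi$ supported in the unit ball with $\hat\psi(\omega)\asymp(1+|\omega|)^{-N}$. To obtain it, multiply the kernel whose Fourier transform is $(1+|\omega|^2)^{-N/2}$ by the convolution square of an even smooth bump. This convolves the transform with a nonnegative Schwartz function, which preserves its order.

With independent white noises $\mathcal W_j$, define
$$\zeta_j(x)=c_0\sigma2^{-j\nu}\int\psi(2^jx-u)\,\mathcal W_j(du),\qquad Z_j=\sum_{i\ge j}\zeta_i .$$
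The spectral density of $\zeta_j$ has order $\sigma^22^{-2j\kappa_0}(1+2^{-j}|\omega|)^{-2N}$. Summing, that of $Z_j$ has order $\sigma^2(2^j+|\omega|)^{-2\kappa_0}$. Hence the Cameron–Martin space $\mathcal H_j$ of $Z_j$ has norm
$$\|u\|_{\mathcal H_j}^2\asymp\sigma^{-2}\!\int|\hat u|^2(2^j+|\omega|)^{2\kappa_0}d\omega\asymp\sigma^{-2}2^{2j\nu}\|u(2^{-j}\cdot)\|^2_{W^{\kappa_0}(\mathbb R^D)}.\tag{3}$$
Each value $Z_j(x)$ has variance $\tau_j^2\asymp\sigma^22^{-2j\nu}$. Values at points pairwise more than $2^{1-j}$ apart are independent.

For small $c_0$, roughness makes $\mathrm{Cov}\,\xi-\mathrm{Cov}\,Z_0$ positive semidefinite on $\mathcal X$. We may therefore realize $\xi=\xi_0+Z_0$ with $\xi_0$ Gaussian and independent of the white noises. All these fields have Hölder covariances, and we take continuous versions.

Let $\mathcal G_j$ be generated by $\xi_0,\zeta_0,\dots,\zeta_{j-1}$. For every continuous $v$, define $\bar F_j(v)=\mathbb E[F(v)\mid\mathcal G_j]$ by integrating out $Z_j$.

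**Lemma A.1.** *For every continuous $v$, every $q\ge2$, and every value of the conditioning,*
$$\mathbb E\big[|F(v)-\bar F_j(v)|^q\mid\mathcal G_j\big]^{1/q}\le c\sqrt q\,\epsilon_j .$$

*Proof.* Restricting $\mathcal W_i$ to unit cubes splits $\zeta_i$ into independent pieces $\zeta_{i,z}$. Their supports $I_z$ have diameter at most $c2^{-i}$ and bounded overlap, and finitely many meet $\mathcal X$.

Resampling $\zeta_{i,z}$ leaves unchanged every rollout that avoids $I_z$. It thus changes $F$ by at most $p_z=\sum_{k\le t}\Pr_{s_0}(x_k\in I_z)$, computed under the original policy. By Minkowski's inequality and (1),
$$\Big(\sum_zp_z^2\Big)^{1/2}\le\sum_{k\le t}\Big(c\Pr(|x_k-x_k'|\le c2^{-i})\Big)^{1/2}\le c\epsilon_i .$$

Let $\mathbb E_i$ integrate out $\zeta_i$ alone. Conditionally on all other layers, (T1) bounds the $L^q$ norm of $F-\mathbb E_iF$ by $c\sqrt q\,\epsilon_i$. Jensen's inequality gives the same bound for
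$$\bar F_{i+1}-\bar F_i=\mathbb E[F-\mathbb E_iF\mid\mathcal G_{i+1}].$$
Sum over $i\ge j$ and use martingale convergence. ∎

### A.3 Smooth Approximations

The next lemma shows that a shift matters only through its values at the points visited, even when those points are chosen adaptively.

**Lemma A.2.** *Let $Z$ be a centered Gaussian field with Cameron–Martin space $\mathcal H$. For $u\in\mathcal H$, evaluate $Z+u$ at $n$ points, each chosen from the earlier answers. Let $\Phi(u)$ be the mean of a $[0,1]$-valued function of the answers. Then $\Phi$ is $C^\infty$ on $\mathcal H$. Suppose that on every set of $n$ points, $w\in\mathcal H$ agrees with some element of $\mathcal H$ of norm at most $b$. Then*
$$|D^k\Phi(u)[w,\dots,w]|\le2\,k!\,b^k .$$

*Proof.* Let $G$ be the payoff under the shift $u$, and let $Z(w)$ be the Gaussian variable associated with $w$. The Cameron–Martin formula gives
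$$\Phi(u+zw)=\mathbb E\big[G\exp\big(zZ(w)-z^2\|w\|_{\mathcal H}^2/2\big)\big].\tag{4}$$
This shows that $\Phi$ is analytic, and extends the left side to complex $z$.

Let $\Pi$ project onto the span of the reproducing kernels at the visited points, and put $V=\|\Pi w\|_{\mathcal H}^2$. Since $\Pi w$ depends only on the values of $w$ at those points, $V\le b^2$.

Condition on the answers one at a time. Each new point is determined by earlier answers, so each step is ordinary Gaussian conditioning. Given all answers, $Z(w)$ is therefore Gaussian with some mean $M$ and variance $\|w\|_{\mathcal H}^2-V$. Hence
$$\Phi(u+zw)=\mathbb E\big[Ge^{zM-z^2V/2}\big],\qquad \mathbb Ee^{aM-a^2V/2}=1\quad(a\in\mathbb R).\tag{5}$$
Taking $a=\operatorname{Re}z$ gives $|\Phi(u+zw)|\le e^{|z|^2b^2/2}$. Apply Cauchy's estimate on $|z|=1/b$. ∎

**Lemma A.3.** *There are random $C^\infty$ functions $F_j:E\to[0,1]$ such that:*

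1. *$|D^kF_j(v)[w,\dots,w]|\le c_k(R_j|w|_\infty)^k$ for all $k,v,w$.*
2. *$F_j(v)\to F(v)$ in $L^2$ for each $v$.*
3. *$F_{j+1}-F_j=U_j+V_j$. Here $|U_j|\le1$, $U_j$ obeys the bounds in item 1, and for all $v\in E$ and $q\ge2$,*
$$\|U_j(v)\|_q\le c\sqrt q\,\epsilon_j,\qquad |V_j(v)|\le c\,\epsilon_j\|v\|/\sigma .$$

*Proof. Stationary case.* Let $P_j$ be the Fourier multiplier with symbol $\phi(2^{-j}\omega)$, where $\phi$ is even, smooth, compactly supported and equal to $1$ on the unit ball. Set
$$F_j=\bar F_j\circ P_j,\qquad U_j=(\bar F_{j+1}-\bar F_j)\circ P_{j+1},\qquad V_j=\bar F_j\circ P_{j+1}-\bar F_j\circ P_j .$$

For $u=P_jw$ or $u=P_{j+1}w$, all derivatives of $u(2^{-j}\cdot)$ up to order $N$ are bounded by $c|w|_\infty$. Fix a smooth partition of unity formed by integer translates of one bump. Given $n$ points $x_i$, multiply $u(2^{-j}\cdot)$ by the sum of those members that are nonzero at some $2^jx_i$. This preserves the values at these points and leaves a $W^N$ norm of at most $c\sqrt n|w|_\infty$.

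By (3), Lemma A.2 applies with $b=cR_j|w|_\infty$, conditionally on $s_0$ and $\mathcal G_j$. This proves the derivative bounds for $F_j$ and $U_j$. Lemma A.1 gives the moment bound for $U_j$.

Next, (4), the Cauchy–Schwarz inequality and Lemma A.1 give
$$|D\bar F_j(u)[w]|=\big|\mathbb E[(F(u)-\bar F_j(u))Z_j(w)\mid\mathcal G_j]\big|\le c\epsilon_j\|w\|_{\mathcal H_j}.$$
The functions $P_{j+1}v-P_jv$ and $v-P_jv$ have no frequencies below $2^j$. By (3), their $\mathcal H_j$ norms are at most $c\|v\|/\sigma$. The first bounds $V_j$. The second, together with Lemma A.1, gives item 2.

*Time-varying case.* Let $F_j(v)$ be the mean payoff, given $\mathcal G_j$, when each $Z_j(x_i)$ is replaced by $\tau_j\eta_i$ with fresh standard Gaussians $\eta_i$. The Gaussian likelihood ratio gives (5) with
$$M=\sum_iw_i(x_i)\eta_i/\tau_j,\qquad V=\sum_iw_i(x_i)^2/\tau_j^2\le cR_j^2|w|_\infty^2 .$$
Smoothness and item 1 follow as in Lemma A.2.

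The original and modified rollouts can be coupled until an observation first comes within $2^{1-j}$ of an earlier one. By (2), $|F_j-\bar F_j|\le c\epsilon_j$. Lemma A.1 now gives items 2 and 3 with $V_j=0$. ∎

### A.4 Convergence in $C^\alpha$

Put $\lambda=D/(2\kappa)<1$. Since $\nu(\alpha+\lambda)<d/2$, we can choose $\eta>0$ and then an integer $k>\alpha+1$ with
$$(\nu+\eta)(\alpha+\lambda)<d/2,\qquad \eta k>(\nu+\eta)\alpha .\tag{6}$$
Fix $j$ and let $\delta=2^{-j\eta}/R_j\le1$. Define
$$S(\varrho)=\big\|\sup\nolimits_{B_\varrho}|U_j|\big\|_2,\qquad S^\star=\sup_{\varrho\ge1}\varrho^{-\lambda}S(\varrho)\le1 .$$

By (T2), $B_\varrho$ contains a $\delta$-net in the supremum norm with log-cardinality at most $cn(\varrho/\delta)^{2\lambda}$. Apply Lemma A.3 with $q$ equal to $2$ plus this number. The maximum of $|U_j|$ over the net then has $L^2$ norm at most $c\epsilon_j\sqrt n(\varrho/\delta)^\lambda$.

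Given $v\in B_\varrho$ and a nearest net point $v'$, consider $z\mapsto U_j(v'+z(v-v'))$ on $[0,L]$, where $L\ge1$. Its argument stays in $B_{3L\varrho}$, and its $k$-th derivative is at most $c(R_j\delta)^k=c2^{-j\eta k}$. Bounding its first derivative by (T3) yields
$$S(\varrho)\le c\epsilon_j\sqrt n(\varrho/\delta)^\lambda+cL^{-1}S(3L\varrho)+cL^{k-1}2^{-j\eta k},$$
with $c$ independent of $\varrho$ and $L$. After division by $\varrho^\lambda$, the middle term is at most $3cL^{\lambda-1}S^\star$. Choose the constant $L$ to make this at most $S^\star/2$. Then
$$S^\star\le c\big(\epsilon_j\sqrt n\,\delta^{-\lambda}+2^{-j\eta k}\big).$$

Now fix $\varrho$ and let $\Delta_j=F_{j+1}-F_j$. Apply (T3) on segments of length $\delta$ in $E$, and polarize. On $B_\varrho$, for $i\le k$,
$$\|D^i\Delta_j\|\le c\delta^{-i}\big(\sup\nolimits_{B_{\varrho+1}}|\Delta_j|+2^{-j\eta k}\big).$$
Interpolating between $i=\lfloor\alpha\rfloor$ and $i=\lfloor\alpha\rfloor+1$ gives
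$$\big\|\,\|\Delta_j\|_{C^\alpha(B_\varrho)}\big\|_2\le c\delta^{-\alpha}\big(\epsilon_j\sqrt n\,\delta^{-\lambda}+\epsilon_j/\sigma+2^{-j\eta k}\big)\le cA\sqrt n\,R_0^{1+\alpha}2^{-j\eta'},\tag{7}$$
where $\eta'>0$ by (6). Also $\|F_0\|_{C^\alpha}\le cR_0^\alpha$.

Thus $F_j$ converges almost surely in $C^\alpha(B_\varrho)$ to a function $\tilde F$ obeying the bound of Proposition A. For each fixed $v$, we have $\tilde F(v)=F(v)$ almost surely.

### A.5 There Are No Exceptional Policies

It remains to show that almost surely $F=\tilde F$ on all of $B_\varrho$. Fix a countable dense set $\mathcal D\subset B_\varrho$. Consider the law of the transcript when $\xi$, $s_0$ and $v\in\mathcal D$ are all random, with every $v$ given positive probability. By Lusin's theorem there are compact sets $\mathcal K_\ell$ of transcripts, with probability tending to $1$, on which $g,X_0,\dots,X_t$ are continuous. Put
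$$g^-=g\mathbf 1_{\mathcal K_\ell},\qquad g^+=1-(1-g)\mathbf 1_{\mathcal K_\ell},$$
and let $F^\pm$ and $\tilde F^\pm$ be the corresponding functions.

Fix $\xi$ and $s_0$. Let $v^m\to v$ uniformly, with transcripts $y^m$ and $y$. Any subsequence of $y^m$ lying in $\mathcal K_\ell$ has a further subsequence converging in $\mathcal K_\ell$. Passing to the limit in $a_i^m=(\xi+v_i^m)(X_i(y^m))$ shows that the limit solves the recursion defining $y$, and so equals $y$.

Consequently $\limsup g^-(y^m)\le g^-(y)$, and likewise for $1-g^+$. By Fatou's lemma, $F^-$ is upper semicontinuous and $F^+$ is lower semicontinuous.

Almost surely $F,F^\pm$ agree with $\tilde F,\tilde F^\pm$ on $\mathcal D$. Taking limits along $\mathcal D$ gives, throughout $B_\varrho$,
$$\tilde F^-\le F^-\le F\le F^+\le\tilde F^+,\qquad \tilde F^-\le\tilde F\le\tilde F^+ .$$
Hence $|F-\tilde F|\le\tilde F^+-\tilde F^-$.

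Let $\mathcal N\subset\mathcal D$ be a finite $h$-net in the supremum norm. Estimate (7) is uniform in the payoff, and $F_j^\pm$ is $cR_j$-Lipschitz in that norm. Therefore
$$\mathbb E\sup_{B_\varrho}(\tilde F^+-\tilde F^-)\le cA\sqrt nR_0^{1+\alpha}2^{-j\eta'}+cR_jh+\sum_{v\in\mathcal N}\Pr\big(y(v)\notin\mathcal K_\ell\big).$$
Let $\ell\to\infty$, then $h\to0$, then $j\to\infty$. It follows that $F=\tilde F$ on $B_\varrho$ almost surely. This proves Proposition A and Theorem 3.1. ∎

## Appendix B. Policy Gradient Theorem

Let $F^t(v_0,\dots,v_t)$ be the expected reward at time $t$ under the time-varying policy $\xi+v_i$. Then
$$J(\xi+v)=\sum_t\gamma^tF^t(v,\dots,v).$$
The time-varying case of Proposition A thus gives Theorem 3.1 for all $\kappa>D/2$.

For $\pi=\xi+v$, define $\Lambda_v(w)=T\,\mathbb E_{\rho^\pi}Q^\pi(s,\pi(s)+w(s))$. Expanding $\rho^\pi$ and $Q^\pi$ gives
$$\Lambda_v(w)=\sum_t\gamma^t\sum_{i\le t}F^t(v,\dots,v,\underbrace{v+w}_{\text{time }i},v,\dots,v).$$
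By Proposition A, this series converges in $C^\alpha$ on bounded sets of pairs $(v,w)$. The inner sum costs one more factor of $T$, so its norm obeys the bound stated for $K'$. The chain rule, applied term by term, gives $D\Lambda_v(0)=DJ(\pi)$. This is (a).

For (b), Fubini's theorem gives
$$T\,\mathbb E_{\rho^\pi}Q^\pi_\tau(s,\pi(s)+zw(s))=\int\Lambda_v(zw+\tau u)\varphi(u)\,du,$$
where $\tau u$ denotes a constant function. Differentiate at $z=0$. Since $D\Lambda_v$ is $(\alpha-1)$-Hölder, the result is within $K'\tau^{\alpha-1}\|w\|$ of $D\Lambda_v(0)[w]$. Finally,
$$|\partial_a(\hat Q_\tau-Q_\tau^\pi)(s,a)|\le\tau^{-1}\int|\hat Q-Q^\pi|(s,a+\tau u)\,|\varphi'(u)|\,du .$$
At $a=\pi(s)$ its mean under $\rho^\pi$ is at most $c\epsilon/\tau$, and $|w|_\infty\le c\|w\|$. ∎

## Appendix C. Sharpness Theorem

The environment will probe the policy at a few random points and extrapolate to a fixed grid point.

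**Construction.** Work in a cube inside $\mathcal X$, rescaled to $[0,1]^d$, and fix an integer $k>\nu$. The initial state contains:

- a level $j\ge1$, drawn with probability $p_j\propto j^{-2}$;
- the lower corner $z$ of a uniformly chosen dyadic cell of side $2^{-j}$;
- a vector $u$, uniform in $[0,2^{-j}/k]^d$.

The observations are $x_{l-1}=z+lu$ for $l=1,\dots,k$, and are constant afterwards. They do not depend on the policy and have density at most $k^d$, so (1) holds. The state accumulates
$$Y=\sum_{l=1}^k(-1)^{l+1}\binom kl a_{l-1}.$$
For a $C^\nu$ policy, $Y-\pi(z)$ is, up to sign, a $k$-th finite difference, and is therefore $O(2^{-j\nu})$.

The only reward, paid at time $k-1$, is $\frac12+\frac12\cos(N_jY+\phi_{jz})$, where $N_j=2^{j\nu}/j$. Draw the phases $\phi_{jz}$ independently and uniformly. We show that for each $C^\nu$ function $\xi$, the conclusions hold for almost all phases. Fubini's theorem then provides fixed phases that work for almost all $\xi$.

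**Smoothness forces small coefficients.** The coefficients in $Y$ sum to $1$, so
$$J(\pi+\theta)=\frac{\gamma^{k-1}}2\Big(1+\operatorname{Re}\sum_jp_jb_j(\pi)e^{iN_j\theta}\Big),$$
where
$$b_j(\pi)=2^{-jd}\sum_ze^{i\phi_{jz}}m_{jz}(\pi),\qquad m_{jz}(\pi)=\mathbb E_ue^{iN_jY}.$$
For large $j$, the ratios $N_{j'}/N_j$ with $j'\ne j$ stay away from $1$. Choose a Schwartz function $\chi$ such that $\int e^{i\omega y}\chi(y)\,dy$ equals $1$ at $\omega=1$ and vanishes outside a small neighborhood of $1$. For large $j$,
$$\Big|\int J(\pi+\theta_0+y/N_j)\chi(y)\,dy\Big|=\frac{\gamma^{k-1}}4\,p_j|b_j(\pi)| .$$
The function $\chi$ annihilates polynomials, and $J$ is bounded. So if $J(\pi+\theta)$ is within $O(|\theta-\theta_0|^\alpha)$ of a polynomial near $\theta_0$, then
$$|b_j(\pi)|=O(j^2N_j^{-\alpha}).\tag{8}$$
If $J(\xi+\cdot)$ is $C^\alpha$ near $0$ in $W^\kappa$, then (8) holds uniformly over $\pi=\xi+v$ with $\|v\|$ small.

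**Part (a).** Since $N_j2^{-j\nu}\to0$, we have $|m_{jz}(\xi)|\ge\frac12$ for large $j$. By the Khintchine and Paley–Zygmund inequalities, $|b_j(\xi)|\ge c2^{-jd/2}$ with probability bounded below. These events are independent across $j$, so infinitely many occur. This contradicts (8) for $\alpha>d/(2\nu)$, at every $\theta_0$. Differentiability at a point would give (8) with $\alpha=1$, which is impossible when $d<2\nu$.

**Part (b).** Partition the cube into dyadic blocks $B$ of side $\ell\asymp(j/N_j)^{1/\kappa}$. Since $\kappa>\nu$, we have $2^j\ell\to\infty$. Let $\chi_B$ be a rescaled smooth bump supported inside $B$ and equal to $1$ on its central half.

For a set $I$ of blocks, put $v_I=N_j^{-1}\sum_{B\in I}\chi_B$. Then $\|v_I\|\le cN_j^{-1}\ell^{-\kappa}\le c/j$. Each level-$j$ rollout stays in one cell, so
$$b_j(\xi+v_I)=b_j(\xi)+\sum_{B\in I}\Delta_B,$$
where
$$\Delta_B=2^{-jd}\sum_{z\in B}e^{i\phi_{jz}}\big(m_{jz}(\xi+v_{\{B\}})-m_{jz}(\xi)\big).$$
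The differences in parentheses are at most $2$ in modulus. On central cells they equal $(e^i-1)m_{jz}(\xi)$. By Khintchine's inequality, the $L^1$ and $L^2$ norms of $\operatorname{Re}\Delta_B$ both have order $2^{-jd}(2^j\ell)^{d/2}$.

There are $\ell^{-d}$ blocks. Paley–Zygmund and independence across $j$ therefore give
$$\sum_B|\operatorname{Re}\Delta_B|\ge c(2^j\ell)^{-d/2}\quad\text{for infinitely many }j .$$
Let $I$ be either the set of blocks with $\operatorname{Re}\Delta_B>0$ or its complement. For one of these choices,
$$|b_j(\xi+v_I)|\ge c(2^j\ell)^{-d/2}\ge N_j^{-\alpha^\star}j^{-O(1)} .$$
This contradicts the uniform form of (8) for $\alpha>\alpha^\star$. ∎

## Appendix D. ReLU Threshold

Let $\kappa=(D+3)/2$. We first show that
$$\mathrm{Var}\int\xi\,d\mu\asymp\|\mu\|_{-\kappa}^2 .\tag{9}$$
For a unit vector $e$, let $\mu_e$ be the image of $\mu$ under $x\mapsto e\cdot x$, and put $G_e(b)=\int(u-b)_+\,d\mu_e(u)$. Integrating out $|\mathbf w|$ gives
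$$\mathrm{Var}\int\xi\,d\mu=c\iint G_e(b)^2(1+b^2)^{-\kappa}\,db\,de .$$
The function $G_e$ vanishes for $b\ge1$ and is affine for $b\le-1$. The inner integral is thus comparable to $\|G_e\|^2_{L^2[-2,2]}$.

This norm is in turn comparable to the one-dimensional $W^{-2}$ norm of $\mu_e$. To see this, take a cutoff $\chi$ supported in $(-2,2)$ and equal to $1$ near $[-1,1]$. One inequality follows from $\int\phi\,d\mu_e=\int G_e(\chi\phi)''$. For the other, given $\phi\in L^2[-2,2]$, put $\Gamma(u)=\int(u-b)_+\phi(b)\,db$. Then $\int G_e\phi=\int\chi\Gamma\,d\mu_e$ and $\|\chi\Gamma\|_{W^2}\le c\|\phi\|_{L^2}$.

The variance is therefore comparable to
$$\iint|\hat\mu(ue)|^2(1+|u|)^{-4}\,du\,de .$$
In polar coordinates, $\|\mu\|_{-\kappa}^2$ is a constant times the same integral with weight $|u|^{D-1}(1+|u|)^{-D-3}$. That weight is no larger, and is comparable for $|u|\ge1$. For $|u|\le1$ we have $|\hat\mu(ue)|\le c\|\mu\|_{-\kappa}$, because $\mu$ is supported in $\mathcal X$. This proves (9).

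By (9), $\xi$ is $(3/2,\sigma)$-rough with $\sigma$ depending only on $D$. By duality, its reproducing kernel Hilbert space is $W^\kappa$ with an equivalent norm. Thus $\theta\mapsto v_\theta$ is a bounded surjection onto $W^\kappa$, with a bounded linear right inverse. Theorem 3.1 gives the positive statements. The exponent is $25/24$ at $d=D=5$ and increases with $d=D$. It exceeds $1$ for $d\ge6$ and exceeds $2$ for $d\ge9$.

The mean-square gradient of $\xi$ satisfies $\mathbb E|\nabla\xi(x)-\nabla\xi(y)|^2\le c|x-y|$. By Kolmogorov's criterion, $\xi$ has $C^\nu$ paths for every $\nu<3/2$. For $d=D=4$, apply Theorem 4.2(b) with $\nu=7/5$ and $\kappa=7/2$. Then $\alpha^\star=6/7<1$, which gives the negative statement. ∎

## Appendix E. Finite Width Theorem

In this appendix, constants may depend on $C,\gamma,v,w$. At infinite width, Theorem 3.1 with large $\kappa$ bounds the expectation by $cz^{2\alpha}$.

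Expanding the square gives a fixed linear combination of sums $\sum_{t,t'}\gamma^{t+t'}\mathbb E[r_tr'_{t'}]$. In each term, two rollouts have independent initial states and possibly different shifts, but share the network. We compare each term at width $m$ with its infinite-width value.

Condition on both initial states and on the hidden layer. Either network is now a centered Gaussian field, evaluated at $n=t+t'+2$ adaptively chosen points. The answers $y\in\mathbb R^n$ determine these points and both rewards.

For $h\le1$, let $\Omega$ be the set of $y$ whose points are pairwise more than $h$ apart. On $\Omega$, the infinite-width Gram matrix satisfies $\Sigma(y)\succeq ch^3I$, because it dominates that of $Z_j$ with $2^{1-j}\in(h/2,h]$. The answers have density $p(y)=\mathcal N(y;0,\Sigma(y))$ on $\Omega$.

Let $\Delta$ be the supremum distance between the two covariance kernels, and put $\delta=cn\Delta h^{-3}$. On $\Omega$, the width-$m$ Gram matrix lies between $(1-\delta)\Sigma$ and $(1+\delta)\Sigma$. If $\delta\le\frac12$, the corresponding density satisfies
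$$p_m(y)\ge p(y)\big(1-\delta n-\delta\,y^\top\Sigma^{-1}y\big).$$
The quadratic form is a sum of $n$ squared standard Gaussian innovations, so its integral against $p$ over $\Omega$ is at most $n$. The two laws are therefore within $\Pr(\Omega^c)+2\delta n$ in total variation, with the probability computed at infinite width. This bound is trivial if $\delta>\frac12$.

Now remove the conditioning. Condition (2) controls close pairs within a rollout. For pairs in different rollouts, partition space into cubes of side $h$ and apply the Cauchy–Schwarz inequality and (1). Together these give
$$\Pr(\Omega^c)\le cn^2\gamma^{-(t+t')/2}h^{d/2}.$$
The width-$m$ kernel is an average of $m$ independent functions on $\mathcal X^2$ whose Lipschitz norms are square-integrable. Symmetrization and Dudley's entropy bound give $\mathbb E\Delta\le cm^{-1/2}$.

Summing over $t,t'$, the finite- and infinite-width expectations differ by at most $c(h^{d/2}+m^{-1/2}h^{-3})$. Taking $h=m^{-1/(d+6)}$ completes the proof. ∎
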